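# Finite Sample Identification of Continuous-time Linear Systems: A Sharp Rank Condition in Place of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Li and Zhang identify a $d$-dimensional system $dX_t=(AX_t+BU_t)dt+dW_t$ at rate $T^{-1/2}$ from $\mathcal O(T)$ samples of one trajectory. They assume that $A$ is stable and that the sampling interval is small compared with a known bound on its time scale. We obtain the same rate, with the same open-loop inputs, whenever
$$\operatorname{rank}[\lambda I-A,\;B]\ge d-1\qquad\text{for all }\Re\lambda>0 .$$
The algorithm needs no stabilizer and no norm bounds, and its samples may be arbitrarily far apart. We also prove that this class cannot be enlarged by a single system. A procedure that is consistent on the class fails with probability tending to one at every system outside it, even with continuous observation and adaptive inputs.

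## 1 Introduction

A controller is designed from a model, and the model usually has to be estimated from data. Physical systems evolve continuously, whereas sensors report their state at isolated times. It is therefore important to know what finitely many observations of one trajectory reveal about the dynamics.

Zhou, Li and Zhang [1, Theorem 2] gave a non-asymptotic answer for linear systems. Suppose that $A$ is stable, that bounds $\|A\|\le\kappa_A$ and $\|B\|\le\kappa_B$ are known, and that the state is sampled every $1/(15\kappa_A)$ time units. Then their estimator has error at most $C\sqrt{\log(1/\delta)/T}$ with probability $1-\delta$, once $T\ge C(\|X_0\|^2+\log^2(1/\delta))$. When no stabilizer is known, they turn to many independent trajectories.

Each assumption avoids a real difficulty. With slow sampling, $e^{Ah}$ does not determine $A$. With repeated unstable eigenvalues, least squares is inconsistent [7, 8]. These facts concern particular methods, however, and leave the following question open.

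> *Which continuous-time linear systems can be identified from one sampled trajectory, with no prior knowledge of their stability or their speed?*

The answer is a relaxed form of the Hautus test [18]: each unstable eigenvalue may have one uncontrollable direction, but not two. Our contributions are as follows.

1. Under this rank condition, our algorithm attains the rate $T^{-1/2}$ with two samples per period, for any period outside a discrete set (Theorem 2). For all stabilizable systems, all systems without exponential growth, and all systems whose unstable eigenvalues have one Jordan block each, the error is at most $C\sqrt{\log(1/\delta)/T}$ once $T\ge C(\|X_0\|^2+\log(1/\delta))$.
2. No procedure is consistent on a strictly larger class, even if it knows $B$, $\|A\|$ and the noise covariance (Theorem 5).
3. For the other systems satisfying the rank condition, our bound carries a random constant. An example shows that heavy tails can be unavoidable there (Theorem 6).

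## 2 Related Works

**Continuous-time identification.** The closest work is [1], whose inputs and exact discretization we use. With continuous observation and no input, Basak and Lee [2] prove consistency of least squares when the unstable eigenvalues are distinct, and they remark on the case of single Jordan blocks. Sadeghi Hafshejani and Shirani Faradonbeh [3] give finite-time bounds under continuous observation with a known $B$ of full row rank. For unstable $A$, their bound tends to zero only if the input amplitude grows with $T$. Their later study [4] examines stabilization numerically.

**Unstable discrete-time systems.** Least squares has finite-time guarantees for marginally stable systems [5] and for explosive systems whose unstable eigenvalues have geometric multiplicity one [6, 7]. Without the multiplicity condition it is inconsistent [7, 8]. We use the decomposition of the explosive state into an exponential and a function of future noise, which appears in Nielsen [8] and in Phillips and Magdalinos [9]. The latter restore consistency by forward instrumentation in a model with a common explosive root. Al-Tawaha, Jin and Aljanaideh [10] use leads and lags of an excitation signal as instruments, for a minimal plant without unit-circle poles that is already stabilized by feedback.

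**Techniques.** Our regression is of Theil's $k$-class type [11], written in the penalized form of anchor regression [12]. Filtering by the characteristic polynomial is standard for autoregressions; see for example [16]. Aliasing was studied by Phillips [13]. Resolving it with incommensurate periods is also a known idea; see [15] for a noiseless version. Our lower bound uses Doob's conditioning and the classical reflection of unstable poles through a Lyapunov equation.

To our knowledge, the rank characterization, the finite sample analysis under it, and the matching impossibility result are new.

## 3 Problem Setups and Notations

### 3.1 Linear Dynamical Systems

The state $X_t\in\mathbb R^d$ and the input $U_t\in\mathbb R^p$ satisfy
$$dX_t=AX_t\,dt+BU_t\,dt+dW_t,$$
where $W$ is a standard Brownian motion and $X_0$ is deterministic. We call an eigenvalue $\lambda$ of $A$ *explosive* if $\Re\lambda>0$, and *controllable* if $\operatorname{rank}[\lambda I-A,B]=d$.

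**Definition 1.** The *defect* of $(A,B)$ is
$$m(A,B)=\max_{\Re\lambda>0}\big(d-\operatorname{rank}[\lambda I-A,\;B]\big).$$

Thus $m(A,B)$ is the largest number of independent left eigenvectors that share an explosive eigenvalue and annihilate $B$. Stabilizable systems have defect zero.

### 3.2 Identification Procedures

**Definition 2.** A *procedure* specifies, for each horizon $T$, a causal input rule and an estimate $\hat A_T$ computed from $(X_t,U_t)_{t\le T}$. Both may be randomized, and the closed loop must have a unique strong solution. The procedure is *consistent at* $(A,B)$ if $\hat A_T\to A$ in probability under that system.

Theorem 5 applies to all such procedures. Our algorithm uses only open-loop inputs and $\mathcal O(T)$ samples.

**Other Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\alpha(A)$ for the largest real part of an eigenvalue of $A$. For $s>0$ we set
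$$\Theta_s(A,B)=\Big[e^{As},\ \int_0^se^{At}dt\,B\Big].$$

## 4 The Proposed System Identification Method

### 4.1 Algorithm Design

Fix a period $h>0$, hold the input at $u_k$ during $[kh,(k+1)h)$, and write $x_k=X_{kh}$. Variation of constants gives the exact discretization.

**Lemma 1** ([1, Lemma 1]). *For $0<s\le h$,*
$$X_{kh+s}=\Theta_s(A,B)\binom{x_k}{u_k}+\int_0^se^{A(s-t)}dW_{kh+t}.$$

We estimate $\Theta_s$ at two incommensurate values of $s$ and then recover $(A,B)$. Least squares does not suffice for the first step. For example, when $A=I_2$ the state is $e^t\zeta+\xi_t$, where $\zeta$ is a random vector and $\xi_t$ depends on future inputs and noise. In the direction orthogonal to $\zeta$ only $\xi_t$ remains, and it is correlated with the regression error.

Future inputs are also correlated with $\xi_t$, but they are independent of the regression error. We therefore penalize the correlation between the residual and both past and future inputs. For $r=(r_0,\dots,r_{n-1})\in\mathbb R^n$, define
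$$Sr=\Big(n^{-1/2}\sum_{k=0}^{n-1}r_ku_{k+j}\Big)_{|j|\le d}\in\mathbb R^{(2d+1)p}.$$

**Algorithm 1.** *Input:* $T$, $h$ and $\delta$. Put $n=\lfloor T/h\rfloor$, $\eta=h/\sqrt2$ and $\epsilon=\sqrt{\log(1/\delta)/n}$.

1. Draw independent $u_k\sim\mathcal N(0,I_p)$ for $-d\le k<n+d$. Apply those with $0\le k<n$.
2. Observe $X_{kh}$ for $0\le k\le n$ and $X_{kh+\eta}$ for $0\le k<n$.
3. Set $\mu=0$ if $\sum_{k<n}\|x_k\|^2\le n/\epsilon$, and $\mu=1/\epsilon$ otherwise.
4. For $s\in\{\eta,h\}$ and $i\le d$, let row $i$ of $\widetilde\Theta_s$ be a vector $\vartheta$ minimizing
$$\|r\|^2+\mu\|Sr\|^2,\qquad r_k=X^{(i)}_{kh+s}-\vartheta^\top\binom{x_k}{u_k}.\tag{1}$$
5. Return a minimizer $(\hat A,\hat B)$, over all pairs $(A',B')$, of
$$\sum_{s\in\{\eta,h\}}\|\Theta_s(A',B')-\widetilde\Theta_s\|+\epsilon\|[A',B']\|.\tag{2}$$

The algorithm makes $2n+1$ observations, at least $h/4$ apart.

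**Assumption 1** (for Algorithm 1 and Theorem 2).

1. $m(A,B)\le1$.
2. No two distinct explosive eigenvalues of $A$ differ by an integer multiple of $2\pi i/h$.

The second item is the classical non-pathological sampling condition [14], imposed only on explosive eigenvalues. It excludes a discrete set of periods, and it excludes none when $\alpha(A)\le0$.

**Theorem 2** (Upper bound). *Under Assumption 1 there is a constant $C=C(A,B,h)$ with the following property. For $0<\delta<1/2$ and $T\ge C(\|X_0\|^2+\log(1/\delta))$, with probability at least $1-\delta$,*
$$\|\hat A-A\|,\ \|\hat B-B\|\le\Lambda\sqrt{\frac{\log(1/\delta)}{T}},$$
*where $\Lambda$ is as follows.*

*(a) If every explosive eigenvalue is controllable or has geometric multiplicity one, then $\Lambda=C$.*

*(b) In general, $\Lambda$ is an almost surely finite random variable whose law does not depend on $T$ or $\delta$.*

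The rate $T^{-1/2}$ is optimal already for stable systems [1, Theorem 4]. Theorem 2 follows from two lemmas, proved in Appendix A.

**Lemma 3.** *Under the conditions of Theorem 2, with probability at least $1-\delta$ we have $\|\widetilde\Theta_s-\Theta_s(A,B)\|\le\Lambda_0\epsilon$ for $s\in\{\eta,h\}$, where $\Lambda_0$ has properties (a) and (b).*

**Lemma 4.** *Fix any $A$, $B$ and $h$. For each $R$ there is a finite $c_R$, nondecreasing in $R$, such that $\|[A',B']\|\le R$ implies*
$$\|[A',B']-[A,B]\|\le c_R\sum_{s\in\{\eta,h\}}\|\Theta_s(A',B')-\Theta_s(A,B)\|.$$

*Proof of Theorem 2.* Put $R=2\Lambda_0+\|[A,B]\|$. On the event of Lemma 3, the objective (2) is at most $R\epsilon$ at the true system. Hence $\|[\hat A,\hat B]\|\le R$ and $\sum_s\|\Theta_s(\hat A,\hat B)-\Theta_s(A,B)\|\le2R\epsilon$. By Lemma 4 the error is at most $2Rc_R\epsilon$. Finally, $\epsilon\le\sqrt{2h\log(1/\delta)/T}$. ∎

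**Remark 1** (Comparison with [1]). If $\|A\|h\le1/15$ is known, Assumption 1.2 is automatic. Step 5 can then be replaced by the logarithm series of [1, Lemma 3], whose proof does not use stability. The resulting estimator is explicit and uses the same observations as [1]. Under all the assumptions of [1], its constant is polynomial in $|\alpha(A)|^{-1}$, $\kappa_A$ and $\kappa_B$ for fixed $d,p$ (Appendix A.6). So the guarantee of [1] is recovered, with $\log(1/\delta)$ replacing $\log^2(1/\delta)$ in the condition on $T$.

### 4.2 Lower Bound

We next show that the rank condition cannot be weakened.

**Theorem 5** (Lower bound). *Suppose $m(A,B)\ge2$, and let $\gamma$ be the smallest real part of an explosive eigenvalue of $A$. There is a family of matrices $A_z$ with*
$$m(A_z,B)\le1,\qquad\|A_z\|=\|A\|,\qquad\|A_z-A\|\ge2\gamma$$
*such that, for any fixed $X_0$, every procedure that is consistent at all $(A_z,B)$ satisfies*
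$$\lim_{T\to\infty}\mathbb P_{A,B}\big(\|\hat A_T-A\|\ge\gamma\big)=1.$$

For any $h_0>0$, run Algorithm 1 with $\delta=1/T$ and with $h$ drawn uniformly from $[h_0,2h_0]$. Assumption 1.2 holds almost surely, so this single procedure is consistent on the whole class $\{m\le1\}$. By Theorem 5, no procedure is consistent on a strictly larger class.

The proof is in Appendix B, and its idea is as follows. When $m\ge2$, the uncontrollable modes explode only inside a random proper subspace. The remaining modes behave as if their eigenvalues were reflected into the left half-plane. Averaging the reflected systems over the subspace gives a law that dominates the true one on the infinite time horizon.

**Remark 2** (An example). Take $A=I_2$, $B=0$ and $X_0=0$. For $z\ne0$, the matrices $A_z$ are the reflections of the plane. At every horizon $T$, every procedure has error at least $1$ with probability above $1/3$, either at $I_2$ or at some reflection (Appendix B.3).

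The distinction between (a) and (b) also has a cause. Let $b_\varphi=(\cos\varphi,\sin\varphi)^\top$ and $A_\varphi=2b_\varphi b_\varphi^\top-I_2$. The systems $(A_\varphi,b_\varphi)$ are rotations of one stabilizable system. The system $(I_2,b_0)$ has defect one and is not covered by (a).

**Theorem 6.** *Let $X_0=0$ and $T\ge1$, and use the inputs of Algorithm 1. Suppose that an estimator satisfies $\|\hat A-A_\varphi\|<1$ with probability at least $3/4$ under each $(A_\varphi,b_\varphi)$. Then, for a universal $c>0$,*
$$\mathbb P_{I_2,b_0}\big(\|\hat A-I_2\|\ge1\big)\ge c/\sqrt T.$$

A bound of type (a) would allow an exponentially small failure probability. So no such bound can hold with a common constant for these systems.

### 4.3 Finding an Initial Stable Controller

Theorem 2 removes the need for the restarts used in [1] to find a stabilizer.

**Corollary 7.** *Let $(A,B)$ be stabilizable, let Assumption 1.2 hold, and fix positive definite LQR weights. There is a $C$ such that, for $T\ge C(\|X_0\|^2+\log(1/\delta))$, the LQR gain of $(\hat A,\hat B)$ stabilizes $(A,B)$ with probability at least $1-\delta$.*

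*Proof.* The LQR gain is continuous on the open set of stabilizable pairs, and stability is an open condition. So it suffices that the estimation error be below a constant depending on the system and the weights. Theorem 2(a) provides this. ∎

## 5 Conclusions, Limitations and Future Directions

Stability, known norm bounds and fast sampling are all unnecessary for identification at rate $T^{-1/2}$. The condition $m(A,B)\le1$ suffices, and it defines a maximal class on which consistent identification is possible.

Some limitations remain. Outside the setting of [1], our constants depend on the system, and we do not claim that they are polynomial in its dimension or norm. Without a known norm bound, step 5 is a nonconvex problem whose computational cost we have not analyzed. We assume exact observations, although an open-loop unstable trajectory grows exponentially. Sharp constants, measurement noise and consequences for regret are left for future work.

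## Appendix A. Analysis of the Identification Algorithm

### A.1 Preliminaries

Put $\ell=\log(1/\delta)$ and $L=\ell+\log n$, so that $n\epsilon=\sqrt{n\ell}$. Positive constants $c,C$ depend only on $(A,B,h)$ and may change between lines. We assume $n\ge C_0(\ell+\|X_0\|^2)$, with $C_0$ chosen last. Then $\epsilon$ and $L/(n\epsilon)$ are smaller than any prescribed constant.

Fix one of the $2d$ regressions (1). Let $e_k$ be its noise term from Lemma 1, and write $[F,G]=\Theta_h(A,B)$. Then
$$x_{k+1}=Fx_k+v_k,\qquad v_k=Gu_k+w_k.$$
The vectors $\omega_k=(u_k,w_k,e_k)$ are i.i.d. centered Gaussians, $u_k$ is independent of $(w_k,e_k)$, and $\operatorname{Cov}(w_k)\succ0$. We extend this sequence to all $k\in\mathbb Z$.

Let $\nu$ be an eigenvalue of $F$ with $|\nu|>1$. By Assumption 1.2, $\nu=e^{\lambda h}$ for exactly one eigenvalue $\lambda$ of $A$. The two left eigenspaces coincide, because the exponential has nonzero derivative. On this eigenspace, $\psi^\top G=\frac{\nu-1}{\lambda}\psi^\top B$. So Assumption 1.1 and the condition in (a) transfer to $(F,G)$.

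Let $\Pi_-,\Pi_0,\Pi_+$ be the spectral projections of $F$ for the eigenvalues inside, on and outside the unit circle. They are real polynomials in $F$. Write $a_\bullet=\Pi_\bullet^\top a$, and let $V_\bullet$ be the range of $\Pi_\bullet^\top$. Fix $\rho<1$ above the spectral radii of $F\Pi_-$ and $F^{-1}\Pi_+$. As in [8, 9],
$$\Pi_+x_k=F^k\zeta+\xi_k,\qquad\xi_k=-\sum_{j\ge0}F^{-j-1}\Pi_+v_{k+j},\qquad\zeta=\Pi_+X_0-\xi_0.\tag{3}$$
Indeed, both sides solve the same recursion and agree at $k=0$. The law of $\zeta$ does not depend on $n$ or $\delta$.

If $\psi$ is a fixed left eigenvector for $|\nu|>1$, then $\psi^\top\zeta$ equals $\nu^{-1}\psi^\top w_0$ plus an independent term. Hence
$$\mathbb P(|\psi^\top\zeta|\le t)\le Ct.\tag{4}$$

We write $x[a]=(a^\top x_k)_{0\le k<n}\in\mathbb R^n$, and define $u[b]$ and $\xi[a]$ likewise. We use the seminorm
$$|a|_G=\sum_{j<d}\|a^\top F^jG\|.$$
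By Cayley–Hamilton, $|\pi(F)^\top a|_G\le C_\pi|a|_G$ for each polynomial $\pi$. Finally, for $y\in\mathbb R^n$ put
$$\mathcal Q(y)=\sqrt n\,\|Sy\|+\sqrt L\,\|y\|.$$

### A.2 A High Probability Event

**Lemma 8.** *With probability at least $1-\delta/(2d)$, all of the following hold.*

- **(E1)** *For $|j|\le d$ and $0\le i,i'\le d$, we have $\big\|\sum_{k=i}^{n-1-i'}(\omega_k\omega_{k+j}^\top-\mathbb E\,\omega_k\omega_{k+j}^\top)\big\|\le Cn\epsilon$.*
- **(E2)** *We have $\|\omega_k\|\le C\sqrt L$ for $-d\le k<n+d$, and $\|\Pi_-x_k\|\le C(\sqrt L+\rho^k\sqrt n)$ for $0\le k\le n$. Also $\sum_{k=0}^n(\|\omega_k\|^2+\|\Pi_-x_k\|^2+\|\xi_k\|^2)\le Cn$.*
- **(E3)** *The norm of $\sum_{k<n}(a^\top x_k)\omega_k$ is at most $Cn\epsilon\|a\|$ for all $a\in V_-$. It is at most $C\sqrt L(\|x[a]\|+\|a\|)$ for all $a\in V_-+V_0$.*
- **(E4)** *For all $a\in V_-$ with $|a|_G=0$, we have $\|Sx[a]\|\le C\sqrt\ell\,\|a\|$.*
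- **(E5)** *For all $a\in V_0$, we have $n\|a\|\le C\sqrt L\,\|x[a]\|$.*
- **(E6)** *For each eigenvalue $|\nu|>1$ and one fixed unit left eigenvector $\psi_\nu$, we have $|\psi_\nu^\top\zeta|\ge c\delta$.*

*Proof.* Since $\ell\ge\log2$, dividing $\delta$ by a constant only changes the constants. We may therefore treat the events separately.

(E1) is the Hanson–Wright inequality, applied entrywise. The quadratic forms involved have operator norm at most $C$ and Frobenius norm at most $C\sqrt n$.

For (E2), the sequences $\Pi_-x_k-F^k\Pi_-X_0$ and $\xi_k$ are linear filters of $\omega$ with summable coefficients. Gaussian tails and a union bound give the pointwise estimates. Gaussian concentration of the Euclidean norm gives the sum. We use $\|X_0\|^2\le n$ in both. As $\|F^k\Pi_0\|\le C(1+k)^{d-1}$, the event (E2) also implies $\|\Pi_0x_k\|\le n^{d+1}$ for $k\le n$.

For (E3) we use [17, Theorem 1]. It states that if $\phi_k$ is predictable, $\beta_k$ is conditionally $\sigma$-sub-Gaussian, $V\succ0$ is fixed and $\bar V=V+\sum\phi_k\phi_k^\top$, then with probability at least $1-\delta$,
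$$\Big\|\bar V^{-1/2}\sum\beta_k\phi_k\Big\|^2\le\sigma^2\big(\log\det(\bar VV^{-1})+2\ell\big).$$
Let $\beta_k$ be a coordinate of $\omega_k$. For the first claim take $\phi_k=\Pi_-x_k$ and $V=nI$; on (E2) the log determinant is at most $C$ and $\|\bar V\|\le Cn$. For the second take $\phi_k=(\Pi_-+\Pi_0)x_k$ and $V=I$; on (E2) the log determinant is at most $C\log n$.

For (E4), the condition $|a|_G=0$ makes $x[a]$ independent of all inputs. Given $x[a]$, each coordinate of $Sx[a]$ is a centered Gaussian with variance $\|x[a]\|^2/n$. Apply the Gaussian tail bound to a basis of the subspace, and then use (E2).

(E6) follows from (4).

For (E5) we use a block small-ball argument, as in [5]. We first claim that
$$\sum_{j<J}\|a^\top F^j\|^2\ge cJ\|a\|^2\qquad(a\in V_0,\ J\ge1).\tag{5}$$
Spectral projections are bounded, so it suffices to treat $a$ in one complex generalized eigenspace, with eigenvalue $|\nu|=1$. Then $f(j)=\nu^{-j}a^\top F^j$ is a polynomial in $j$ of degree below $d$. Its $d$-th finite differences vanish, so
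$$f(0)=\sum_{i=1}^d(-1)^{i-1}\binom di f(ij).$$
Taking squared norms and summing over $0\le j<J/d$ proves (5).

Now fix a unit vector $a\in V_0$. Take $N=\lceil C_1L\rceil$ consecutive blocks of length $J=\lfloor(n-1)/N\rfloor$ in $\{1,\dots,n-1\}$. Let $Z$ be the sum of $(a^\top x_k)^2$ over one block. Conditionally on the states before the block, (5) gives $\mathbb EZ\ge cJ^2$, and Gaussianity gives $\mathbb EZ^2\le3(\mathbb EZ)^2$. By Paley–Zygmund, $Z\ge cJ^2/2$ with conditional probability at least $1/12$. A Chernoff bound then gives
$$\|x[a]\|^2\ge cNJ^2/48\ge c'n^2/L,$$
except with probability $e^{-N/96}$.

On (E2), the map $a\mapsto x[a]$ is $n^{d+2}$-Lipschitz on $V_0$. For $C_1$ large enough, a union bound over an $n^{-d-2}$-net of the unit sphere proves (E5). ∎

Sections A.3–A.6 are deterministic arguments on this event.

### A.3 Filtering by the Characteristic Polynomial

**Lemma 9.** *For every $\theta=(a,b)$, the vector $y=x[a]+u[b]$ satisfies:*

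1. $\sqrt n\,\|\theta\|\le C\|y\|$.
2. $n(\|b\|+|a|_G)\le C\mathcal Q(y)$.
3. *$|a^\top x_n|\le C\|y\|$, and $\|x[\pi(F)^\top a]\|\le C_\pi\|y\|$ for each real polynomial $\pi$.*

*Proof.* Let $\sum_{i=0}^d\chi_it^i$ be the monic characteristic polynomial of $F$, and put $H_j=\sum_{i>j}\chi_iF^{i-1-j}$. Thus $H_d=0$ and $H_{d-1}=I$. The recursion and Cayley–Hamilton give
$$\sum_{i=0}^d\chi_ix_{k+i}=\sum_{j<d}H_jv_{k+j}.\tag{6}$$
Hence, for $0\le k<n-d$,
$$f_k:=\sum_{i=0}^d\chi_iy_{k+i}=\sum_{j=0}^d\big(\alpha_j^\top u_{k+j}+a^\top H_jw_{k+j}\big),\qquad\alpha_j=\chi_jb+G^\top H_j^\top a.$$

*Part 1.* By (E1), the Gram matrix of the vectors $(u_{k+j},w_{k+j})_{0\le j\le d}$ is at least $cnI$. The coefficients of $f_k$ include $\alpha_d=b$ and $H_{d-1}^\top a=a$. So $c\sqrt n\|\theta\|\le\|f\|\le C\|y\|$.

*Part 2.* By (E1), for $0\le j\le d$,
$$\Big\|\sum_kf_ku_{k+j}-(n-d)\alpha_j\Big\|\le Cn\epsilon\|\theta\|\le C\sqrt\ell\,\|y\|.$$
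On the other hand,
$$\sum_kf_ku_{k+j}=\sum_{i=0}^d\chi_i\sum_{k=i}^{n-1-d+i}y_ku_{k+j-i}.$$
Each inner sum differs from a block of $\sqrt n\,Sy$ by $d$ terms, each of norm at most $C\sqrt L\|y\|$. Thus $n\|\alpha_j\|\le C\mathcal Q(y)$. This bounds first $b=\alpha_d$ and then every $a^\top H_jG$. Since $H_j$ is a monic polynomial in $F$ of degree $d-1-j$, it bounds $|a|_G$.

*Part 3.* Part 1 and (E2) give $\|x[a]\|\le C\|y\|$, so we may assume $b=0$. Equation (6) at $k=n-d$ gives
$$|a^\top x_n|\le C\|x[a]\|+C\sqrt L\|a\|\le C\|x[a]\|.$$
Since $a^\top Fx_k=a^\top x_{k+1}-a^\top v_k$, it follows that $\|x[F^\top a]\|\le C\|x[a]\|$. This holds for every $a$, so we can iterate it. ∎

### A.4 The Explosive Modes

**Lemma 10.** *There is a $K\ge1$ such that, for all $a$ and $b$, the vectors $y=x[a]+u[b]$ and $g=(a^\top F^k\zeta)_{0\le k<n}$ satisfy*
$$|g_k|\le C\rho^{n-k}\|y\|,\qquad n\|a_+\|\le K\mathcal Q(y).$$
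*In case (a), $K$ is a constant. In general, $K$ is an almost surely finite function of $\zeta$ that does not depend on $n$ or $\delta$.*

*Proof.* By (3), $g=x[a_+]-\xi[a_+]$. So Lemma 9 and (E2) give $\|g\|\le C\|y\|$. The sequence $g$ obeys a fixed linear recurrence whose roots are the eigenvalues $|\nu|>1$. Running it backward from its last terms gives the first estimate. In particular,
$$\sum_{j<d}|g_j|\le C\rho^n\|y\|.\tag{7}$$

If $V_+=\{0\}$, nothing more is needed. Otherwise define
$$\sigma(\zeta)=\min_{a\in V_+,\ \|a\|=1}\Big(|a|_G+\sum_{j<d}|a^\top F^j\zeta|\Big).$$
If $\sigma(\zeta)=0$, the vectors of $V_+$ annihilating every $F^j[G,\zeta]$ form a nonzero $F^\top$-invariant subspace. Its complexification contains a left eigenvector $\psi$ with $|\nu|>1$, $\psi^\top G=0$ and $\psi^\top\zeta=0$.

Because $m(A,B)\le1$, only finitely many $\psi$, up to scaling, meet the first two conditions. By (4), each has $\psi^\top\zeta\ne0$ almost surely. So $\sigma(\zeta)>0$ almost surely. Lemma 9(2) and (7) now give the claim with $K=C\max\{1,1/\sigma(\zeta)\}$.

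In case (a) we treat each eigenvalue $|\nu|>1$ separately, using its complex spectral projection $\Pi_\nu$. If $\nu$ is controllable, the same invariant subspace argument shows that $|\cdot|_G$ is a norm on the range of $\Pi_\nu^\top$. Hence $n\|\Pi_\nu^\top a\|\le Cn|a|_G\le C\mathcal Q(y)$.

Otherwise $\nu$ has one Jordan block, of size $q$. In a Jordan basis, the vectors $(F-\nu I)^j\Pi_\nu\zeta$ for $j<q$ form a triangular matrix. Its diagonal entries are a fixed nonzero multiple of $\psi_\nu^\top\zeta$, and all its entries are at most $C\|\zeta\|\le C\sqrt n$. By (E6), its inverse has norm at most $C(\sqrt n/\delta)^d$.

Each of these vectors is a fixed linear combination of $\zeta,F\zeta,\dots,F^{d-1}\zeta$. So (7) gives
$$n\|\Pi_\nu^\top a\|\le Cn(\sqrt n/\delta)^d\rho^n\|y\|\le C\|y\|\le C\mathcal Q(y),$$
where we used $n\ge C_0\ell$. Summing over $\nu$ finishes the proof. ∎

### A.5 Stable and Marginal Modes

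**Lemma 11.** *For $\bar a\in V_-$ and $a\in V_0$, we have $|\langle x[\bar a],x[a]\rangle|\le C\sqrt L\,\|\bar a\|\,\|x[a]\|$.*

*Proof.* Put $\beta(\bar a,a)=\langle x[\bar a],x[a]\rangle$. Define an operator on bilinear forms on $V_-\times V_0$ by $(\mathcal T\beta)(\bar a,a)=\beta(F^\top\bar a,F^\top a)$. The recursion gives
$$(\beta-\mathcal T\beta)(\bar a,a)=(\bar a^\top x_0)(a^\top x_0)-(\bar a^\top x_n)(a^\top x_n)+\sum_{k<n}(\bar a^\top v_k)(a^\top Fx_k)+\sum_{k<n}(\bar a^\top x_{k+1})(a^\top v_k).$$

Each term is at most $C\sqrt L\|\bar a\|\|x[a]\|$ in absolute value:

- The first and last are at most $Cn\|\bar a\|\|a\|$, by $\|X_0\|^2\le n$ and (E2). Then (E5) applies.
- For the second, use (E2) and Lemma 9(3).
- For the third, use (E3) and Lemma 9(1),(3).

The eigenvalues of $\mathcal T$ are products of an eigenvalue inside the unit circle and one on it. So $I-\mathcal T$ is invertible, and its inverse is a fixed polynomial in $\mathcal T$. Thus $\beta(\bar a,a)$ is a fixed linear combination of finitely many values $(\beta-\mathcal T\beta)((F^\top)^j\bar a,(F^\top)^ja)$. Lemma 9(3) completes the proof. ∎

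### A.6 Proof of Lemma 3

Let $\theta=(a,b)$ be the true row minus its estimate, and put $y=x[a]+u[b]$. The fitted residual is $e+y$. The normal equations of (1) state that
$$\langle e+y,t\rangle+\mu\langle S(e+y),St\rangle=0\qquad\text{for all }t=x[a']+u[b'].\tag{8}$$

**The stable case.** If $A$ is stable, (E2) gives $\sum\|x_k\|^2\le Cn\le n/\epsilon$, so $\mu=0$. Take $t=y$ in (8). By Lemma 9(1), (E1) and (E3),
$$cn\|\theta\|^2\le\|y\|^2=-\langle e,y\rangle\le Cn\epsilon\|\theta\|.$$
Hence $\|\theta\|\le C\epsilon$.

This case uses only (E1), the sum in (E2), the first claim of (E3) and Lemma 9(1). For fixed $d,p$, their constants are polynomial in $\sum_k\|F^k\|$, $\|G\|$ and $\|\operatorname{Cov}(w_0)^{\pm1}\|$. The Schur bound $\|e^{At}\|\le e^{\alpha(A)t}\sum_{j<d}(2\kappa_At)^j/j!$ then gives the polynomial dependence stated in Remark 1.

**The remaining cases have $\mu=1/\epsilon$.** If $V_0\ne\{0\}$, then (E5) gives $\sum\|x_k\|^2\ge cn^2/L>n/\epsilon$. If $V_+\neq\{0\}$, then (3), (E2) and (E6) give
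$$\|x_{n-1}\|\ge c\delta|\nu|^{n-1}-C\sqrt n\ge n,$$
and $n^2>n/\epsilon$. We proceed in two steps.

**Step 1: all directions except the stable uncontrollable ones.** Write
$$y=x[a_-+a_0]+u[b]+g+\xi[a_+].$$
The inner product of $e$ with each of the first three terms is at most $C\sqrt L\|y\|$ in absolute value. For the first this follows from (E3) and Lemma 9. For the second it follows from (E1) and Lemma 9(1), and for the third from (E2) and Lemma 10. For the last term,
$$|\langle e,\xi[a_+]\rangle|\le Cn\|a_+\|\le CK\mathcal Q(y).$$

By (E1), $\|Se\|\le C\sqrt\ell$, so $\epsilon^{-1}|\langle Se,Sy\rangle|\le C\sqrt n\|Sy\|$. Taking $t=y$ in (8) therefore gives
$$\|y\|^2+\epsilon^{-1}\|Sy\|^2\le CK\mathcal Q(y).$$
By Cauchy–Schwarz, $\mathcal Q(y)^2\le(L+n\epsilon)(\|y\|^2+\epsilon^{-1}\|Sy\|^2)$. Since $L\le n\epsilon$, we obtain
$$\mathcal Q(y)\le CKn\epsilon.\tag{9}$$

Let $\bar a$ be the orthogonal projection of $a_-$ onto the kernel of $|\cdot|_G$ in $V_-$, and put $\tilde a=a_--\bar a$. The seminorm $|\cdot|_G$ is a norm on the orthogonal complement of that kernel in $V_-$. Hence $\|\tilde a\|\le C|a_-|_G\le C|a|_G$. Combining (9) with Lemmas 9 and 10 and with (E5) gives
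$$\|b\|+\|\tilde a\|+\|a_0\|+\|a_+\|\le CK^2\epsilon.\tag{10}$$

**Step 2: the stable uncontrollable directions.** Take $t=x[\bar a]$ in (8):
$$\|t\|^2=-\langle e,t\rangle-\epsilon^{-1}\langle S(e+y),St\rangle-\langle y-t,t\rangle.$$
By (E3), the first term is at most $Cn\epsilon\|\bar a\|$. By (9), $\|S(e+y)\|\le CK\sqrt\ell$. So (E4) bounds the second term by $CK\epsilon^{-1}\ell\|\bar a\|=CKn\epsilon\|\bar a\|$.

For the third term, write
$$y-t=\big(x[\tilde a]+u[b]+\xi[a_+]\big)+x[a_0]+g.$$
By (10) and (E2), the bracket has norm at most $CK^2\sqrt n\,\epsilon$, while $\|t\|\le C\sqrt n\|\bar a\|$. Lemmas 11 and 9(3) give $|\langle x[a_0],t\rangle|\le C\sqrt L\|y\|\|\bar a\|$. Lemma 10 and (E2) give
$$|\langle g,t\rangle|\le C\|y\|\|\bar a\|\sum_{k<n}\rho^{n-k}(\sqrt L+\rho^k\sqrt n)\le C\sqrt L\,\|y\|\|\bar a\|.$$

By (9), $\sqrt L\|y\|\le CKn\epsilon$. Altogether, using Lemma 9(1),
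$$cn\|\bar a\|^2\le\|t\|^2\le CK^2n\epsilon\|\bar a\|.$$
With (10), this gives $\|\theta\|\le CK^2\epsilon$. A union bound over the $2d$ regressions proves Lemma 3 with $\Lambda_0=CK^2$. ∎

### A.7 Proof of Lemma 4

Put $M=\begin{pmatrix}A&B\\0&0\end{pmatrix}$. The top block row of $e^{Ms}$ is $\Theta_s(A,B)$, and the bottom one is $[0,I]$. If the lemma fails, there is a bounded sequence $M_j\neq M$ of matrices of this form with
$$\sum_{s\in\{\eta,h\}}\|e^{M_js}-e^{Ms}\|=o(\|M_j-M\|).$$
Pass to a subsequence along which $M_j\to M'$ and $(M_j-M)/\|M_j-M\|\to E$, with $\|E\|=1$. Then $e^{M't}=e^{Mt}$ on the group $h\mathbb Z+\eta\mathbb Z$. This group is dense in $\mathbb R$, so $M'=M$.

It follows that $\Delta(t)=\frac{d}{d\tau}e^{(M+\tau E)t}\big|_{\tau=0}$ vanishes at $t=h$ and $t=\eta$. Since
$$\Delta(t+t')=\Delta(t)e^{Mt'}+e^{Mt}\Delta(t'),$$
the zeros of $\Delta$ form a group. So $\Delta$ vanishes on a dense set, and hence everywhere. Then $E=\Delta'(0)=0$, a contradiction. ∎

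## Appendix B. Proofs of the Lower Bounds

### B.1 The Reflected Systems

Let $V$ be the set of real vectors $a$ in the explosive spectral subspace of $A^\top$ such that $a^\top A^jB=0$ for all $j\ge0$. This subspace is $A^\top$-invariant. Let $P\in\mathbb R^{q\times d}$ have orthonormal rows spanning $V$, and put $M=PAP^\top$. Then $PA=MP$ and $PB=0$. Whatever the input, $Y=PX$ solves
$$dY_t=MY_t\,dt+dW'_t,\qquad W'=PW.\tag{11}$$

All eigenvalues of $M$ have real part at least $\gamma$. Since $m(A,B)\ge2$, one of them has geometric multiplicity at least two. Therefore, for every $z\in\mathbb R^q$, the $M$-invariant subspace $E_z=\operatorname{span}\{M^jz:j<q\}$ is proper.

Let $R$ have orthonormal rows spanning $E_z^\perp$, and put $N=RMR^\top$, so that $RM=NR$. Define
$$\Gamma=\int_0^\infty e^{-Nt}e^{-N^\top t}dt,\qquad D=R^\top\Gamma^{-1}R,\qquad A_z=A-P^\top DP.$$
The matrix $D$ does not depend on the choice of $R$ and is a Borel function of $z$. From $N\Gamma+\Gamma N^\top=I$ we obtain
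$$DM+M^\top D=D^2,\qquad\operatorname{tr}D=2\operatorname{tr}N,\qquad N-\Gamma^{-1}=-\Gamma N^\top\Gamma^{-1}.\tag{12}$$

**Lemma 12.** *We have $\|A_z\|=\|A\|$, $\|A_z-A\|\ge2\gamma$ and $m(A_z,B)\le1$.*

*Proof.* The first identity in (12) gives $A_z^\top A_z=A^\top A$. The second shows that the average eigenvalue of $\Gamma^{-1}$ is at least $2\gamma$, so $\|D\|\ge2\gamma$.

The controllable subspace $\mathcal C$ of $(A,B)$ lies in $\ker P$, where $A_z=A$. It is therefore also the controllable subspace of $(A_z,B)$. The matrices $A_z^\top$ and $A^\top$ both preserve $V$ and induce the same map on $\mathcal C^\perp/V$. That map has no explosive eigenvalue. So every explosive left eigenvector of $A_z$ that annihilates $B$ lies in the complexification of $V$, and corresponds to a left eigenvector of $M-D$.

On $E_z$, the matrix $M-D$ equals $M$ and has the cyclic vector $z$. On $\mathbb R^q/E_z$ it acts as $N-\Gamma^{-1}$, which is stable by (12). Hence its explosive eigenvalues have geometric multiplicity one. ∎

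### B.2 A Dominating Mixture

Let $\mathbb Q$ be the law of the solution of (11) on $C([0,\infty),\mathbb R^q)$. Let $\mathbb Q_z$ be the law with drift $M-D$ and the same initial state. Under $\mathbb Q$,
$$\zeta=\lim_{t\to\infty}e^{-Mt}Y_t=Y_0+\int_0^\infty e^{-Mt}dW'_t$$
is a nondegenerate Gaussian vector. Gaussian regression gives $Y_t=Y_t^\circ+J_t\zeta$, with $J_t$ deterministic and $Y^\circ$ independent of $\zeta$. We define $\mathbb Q(\cdot\mid\zeta=z')$ for every $z'$ as the law of $Y^\circ+Jz'$.

Let $\mathsf g_z$ be the Gaussian conditional law of $\zeta$ given $R\zeta=0$. It is nondegenerate on $E_z$.

**Lemma 13.**

1. $\mathbb Q_z=\int\mathbb Q(\cdot\mid\zeta=z')\,\mathsf g_z(dz')$.
2. *If $z\sim\mathcal N(0,I_q)$ and $\bar{\mathbb Q}=\mathbb E_z\mathbb Q_z$, then $\mathbb Q\ll\bar{\mathbb Q}$.*

*Proof. Part 1.* The right side is $\mathbb Q(\cdot\mid R\zeta=0)$. Given the path up to time $t$, the vector $R\zeta$ is Gaussian with mean $e^{-Nt}RY_t$ and covariance $e^{-Nt}\Gamma e^{-N^\top t}$. Call its density $f_t$. For a bounded continuous function $\Phi$ of the path on $[0,t]$, Bayes' formula gives
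$$\mathbb E[\Phi\mid R\zeta=w]\,f_0(w)=\mathbb E[\Phi f_t(w)]$$
for almost every $w$. Both sides are continuous in $w$, so this holds at $w=0$. The conditioned law on $[0,t]$ therefore has density
$$\frac{f_t(0)}{f_0(0)}=\exp\Big(t\operatorname{tr}N-\tfrac12Y_t^\top DY_t+\tfrac12Y_0^\top DY_0\Big).$$
By Itô's formula and (12), this equals
$$\exp\Big(-\int_0^t(DY_s)^\top dW'_s-\frac12\int_0^t\|DY_s\|^2ds\Big).$$
It has mean one, so Girsanov's theorem identifies the conditioned law as $\mathbb Q_z$.

*Part 2.* Put $\bar{\mathsf g}=\mathbb E_z\mathsf g_z$. By Part 1, $\bar{\mathbb Q}$ and $\mathbb Q$ mix the same conditional laws, against $\bar{\mathsf g}$ and the law of $\zeta$ respectively. So it suffices to show that $\bar{\mathsf g}(\mathcal B)=0$ implies that $\mathcal B$ is Lebesgue null.

If $\bar{\mathsf g}(\mathcal B)=0$, then $\mathcal B\cap E_z$ is null in $E_z$ for almost every $z$. Let $\pi$ be an independent polynomial of degree below $q$ with i.i.d. standard Gaussian coefficients. Given $z$, the vector $\pi(M)z$ is a nondegenerate Gaussian on $E_z$. Hence $\mathbb P(\pi(M)z\in\mathcal B)=0$.

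On the other hand, $\pi(M)$ is almost surely invertible. Given $\pi$, the vector $\pi(M)z$ therefore has a positive density on $\mathbb R^q$. So $\mathcal B$ is Lebesgue null. ∎

### B.3 Proof of Theorem 5

Let $P_\perp$ have orthonormal rows spanning $V^\perp$. Since $P_\perp A_z=P_\perp A$, the equation for $P_\perp X$ is the same under $A$ and under every $A_z$. In each model, $Y$ is independent of $P_\perp W$ and of the procedure's random seed.

Under $A$, the closed-loop trajectory on $[0,T]$ is a measurable causal function of $Y$, $P_\perp W$ and the seed. The laws of $Y$ on $[0,T]$ are equivalent across the models. By uniqueness, the same function therefore gives the trajectory under each $A_z$. Integrating out $P_\perp W$ and the seed gives one function $\phi_T(Y)\in[0,1]$ such that
$$\mathbb P_{A,B}(\|\hat A_T-A\|<\gamma)=\int\phi_T\,d\mathbb Q,\qquad\mathbb P_{A_z,B}(\|\hat A_T-A\|<\gamma)=\int\phi_T\,d\mathbb Q_z.$$

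Consistency at $(A_z,B)$ and Lemma 12 give $\int\phi_T\,d\mathbb Q_z\to0$ for every $z$. By dominated convergence, $\phi_T\to0$ in $\bar{\mathbb Q}$-probability. By Lemma 13(2), the same holds in $\mathbb Q$-probability. Hence $\int\phi_T\,d\mathbb Q\to0$. ∎

*The example in Remark 2.* Here the law of $\zeta$ and $\bar{\mathsf g}$ are both rotation invariant. Under them, $\sqrt2\|\zeta\|$ has the $\chi_2$ and the $\chi_1$ distribution respectively. These densities cross once, at $\sqrt{2/\pi}$. Their total variation distance is
$$\mathbb P\big(|\mathcal N(0,1)|\le\sqrt{2/\pi}\big)-\big(1-e^{-1/\pi}\big)<0.31.$$
This also bounds the distance between $\mathbb Q$ and $\bar{\mathbb Q}$. Since $\|A_z-I_2\|=2$, the failure probability at $I_2$ and the average failure probability over the reflections sum to more than $0.69$.

### B.4 Proof of Theorem 6

Extend the input by zero after time $nh$. Put $\tau=\int_0^\infty e^{-t}U_t\,dt$ and $\mathcal A=\{\|\hat A-I_2\|\ge1\}$. Given $U$, under $(I_2,b_\varphi)$ the limit $\zeta=\lim e^{-t}X_t$ has law $\mathcal N(\tau b_\varphi,I_2/2)$. Define
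$$p_\varphi(U,r)=\mathbb P_{I_2,b_\varphi}(\mathcal A\mid U,\ \zeta=rb_\varphi).$$

The coordinate of $X$ orthogonal to $b_\varphi$ is an independent scalar process with drift coefficient $+1$. By the proof of Lemma 13(1), with $q=1$, $M=1$ and $z=0$, conditioning its limit to vanish changes this coefficient to $-1$. The result is the system $(A_\varphi,b_\varphi)$. Since $\|A_\varphi-I_2\|=2$, the hypothesis gives $\mathbb E\,p_\varphi(U,r)\ge3/4$, where $r\sim\mathcal N(\tau,1/2)$ given $U$.

Let
$$\mathcal G=\Big\{\int U_t^2dt\le8T,\ \ |\tau|\le3,\ \ \tfrac1{10}\le|r|\le6\Big\}.$$
We have $\mathbb E\int U_t^2dt\le T$ and $\mathbb E\tau^2\le1$. Hence
$$\mathbb P(\mathcal G^c)\le\frac18+\frac19+\frac1{5\sqrt\pi}+\frac1{18}<\frac12.$$
It follows that $\mathbb E[p_\varphi1_{\mathcal G}]\ge1/4$, and so $\mathbb E[p_\varphi^21_{\mathcal G}]\ge1/16$.

Now let $|\varphi|\le T^{-1/2}$. Changing $b_\varphi$ to $b_0$ shifts the driving path $W_t+b_\varphi\int_0^tU_s\,ds$. On $\mathcal G$, this shift has squared Cameron–Martin norm at most $\varphi^2\int U_t^2dt\le8$. Conditioning on the linear functional $\zeta$ replaces the shift by an orthogonal projection of it. So the conditional likelihood ratio has second moment at most $e^8$, and Cauchy–Schwarz gives
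$$\mathbb P_{I_2,b_0}(\mathcal A\mid U,\ \zeta=rb_\varphi)\ge e^{-8}p_\varphi(U,r)^2\qquad\text{on }\mathcal G.$$

Under $(I_2,b_0)$ and given $U$, the signed polar coordinates $(r,\varphi)\in\mathbb R\times(-\pi/2,\pi/2)$ of $\zeta$ have a density that is bounded below on $\mathcal G$ by a universal constant. The density of $\mathcal N(\tau,1/2)$ is bounded above. Integrating over $U$, $r$ and $\varphi$ therefore gives
$$\mathbb P_{I_2,b_0}(\mathcal A)\ge c\int_{|\varphi|\le T^{-1/2}}\mathbb E[p_\varphi^21_{\mathcal G}]\,d\varphi\ge\frac{c}{8\sqrt T}.\qquad∎$$
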